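# The reach of pair potentials in rigid protein-protein docking

Claude

*Autonomous unpublished manuscript*

Docking potentials are designed by requiring that the native geometry of a complex have lower energy than all decoys. These inequalities are usually infeasible. We determine, for rigid bodies, whether more interaction sites and finer distance dependence can remove the difficulty. A continuous energy on the space of rigid transformations is a locally uniform limit of distance-dependent pair potentials if and only if it satisfies one ultrahyperbolic differential equation. Three-body terms and scalar grid correlations obey the same equation, while sums of products of two pair terms approximate every continuous energy. We then consider sums of continuous, finite-range, orientation-dependent interactions between pairs of rigid residues. On any fixed distribution of complexes with exact coordinates, pair potentials with enough sites come arbitrarily close to the success rate of such an energy, against all decoys. Suppose, however, that the interaction (one residue type per protein, attractive somewhere) violates the equation. Then every finite-range pair potential misdocks some artificial complex that the energy recognizes by a wide gap. At any given range, small coordinate errors make the inequalities infeasible for a single such complex. We also find, up to constant factors, how many contact geometries pair potentials can always distinguish in the presence of such errors.

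## INTRODUCTION

Most functions of the cell are carried out by proteins in complex with other proteins. Predicting the geometry of a complex requires a search over relative placements and an energy that ranks them. For rigid proteins the search has six dimensions, and the fast Fourier transform (FFT) makes it exhaustive.[1–3] In return, the energy has to be a sum of correlations between receptor and ligand grids.

Ravikant and Elber[4] used the exhaustive search to design the energy itself. For 640 complexes they sought a pair potential with

$$E(\tau)-E(\tau_0)>0\quad\text{for every decoy }\tau, \tag{1}$$

where $\tau_0$ is the native transformation. The system is infeasible, and their optimized potential ranks a correct structure first in 318 cases. They observed that a more flexible functional form might help. They also raised the possibility that, with approximate structures, no suitable energy exists.

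### General considerations on infeasible inequalities

A numerical proof of infeasibility concerns one basis set. It leaves open whether additional sites, narrower distance bins, or grids produced by a neural network[5] would succeed. Here we allow all of these at once.

The first question is which energies these forms can reproduce. Displace the ligand by a screw motion with a random axis. For a pair potential, the mean energy is the same for right-handed and left-handed screws. Theorem 1 shows that this is the only restriction. Three-body terms do not lift it, and four-body terms do.

The second question is whether the restriction affects ranking, which asks for less than a fit. For energies that are additive over pairs of rigid residues, the answer depends on the setting.

1. In bound docking of a fixed population of complexes, pair potentials lose arbitrarily little (Theorem 2 and Corollary 1).
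2. If all complexes with a substantial gap must be recognized, pair potentials suffice exactly when the true energy obeys the restriction (Theorem 3).
3. In unbound docking, where the inequalities must survive coordinate errors, one complex can defeat all pair potentials of a given range (Corollary 2). Theorem 4 locates the threshold for individual contacts.

We begin with the functional forms, continue with earlier work and the theorems, and then test two familiar interactions. Two algebraic lemmas are proved in the appendices.

## FUNCTIONAL FORMS FOR DOCKING ENERGY

### Pair potentials and grid scores

Let $G$ be the group of rigid transformations $\tau=(t,u)$, with $\tau l=t+ul$ and $u\in SO(3)$. A vector $x$ also denotes the translation by $x$. A *pair potential* is a finite sum

$$U(\tau)=\sum_i\varphi_i(|r_i-\tau l_i|). \tag{2}$$

The functions $\varphi_i$ are continuous. The receptor sites $r_i$ and ligand sites $l_i$ need not be atoms.

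A *scalar score* is a finite sum of terms

$$\int R(\tau l)\,dL(l)\qquad\text{or}\qquad\int R(\tau^{-1}l)\,dL(l), \tag{3}$$

where $R$ is continuous on $\mathbb R^3$ and $L$ is a finite signed measure of compact support. This class contains pair potentials and correlations of any number of scalar fields, including the energies of Refs. 4 and 5. It also contains all continuous three-body terms. Two of the three sites lie in the same rigid body, so such a term depends only on the position of the third site relative to that body.

A function on $G$ has *range* $\rho$ if it vanishes for $|t|\ge\rho$. If $R$ has compact support, $R(\tau l)$ is a uniform limit of pair potentials whose range exceeds that of $R(\tau l)$ by as little as we wish. To see this, convolve $R$ with a narrow radial bump and replace the integral by a Riemann sum. We call this the *bump approximation*.

Let $\mathcal P$ be the span of the functions $P(\tau l)$, with $P$ a polynomial and $l\in\mathbb R^3$.

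**Lemma 1** (Appendix A). *(i) Given $P$, $l$ and an open ball $O$, there are finitely many $l_i\in O$ and constants $c_i$ with $P(\tau l)=\sum_ic_iP(\tau l_i)$ for all $\tau$. (ii) Every member of $\mathcal P$ is a pair potential whose receptor and ligand sites lie in any two prescribed open balls.*

### Residue energies and gaps

To transfer an energy between complexes, we model a protein as a finite list of rigid residues. Each has a frame $g\in G$, a center $g0$, and a type from a finite set. Centers within a protein are at least one unit apart. With receptor frames $g_i$ and ligand frames $g'_j$, the energy is

$$E_V(\tau)=\sum_{i,j}V_{\alpha(i)\beta(j)}\big(g_i^{-1}\tau g'_j\big). \tag{4}$$

The *residue energy* $V$ consists of one continuous finite-range function on $G$ for each receptor type $\alpha$ and ligand type $\beta$. Its dependence on orientation is arbitrary. We call it a pair potential or a scalar score if each of these functions is one.

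Fix $\Delta>0$. A *complex* consists of two proteins and a native transformation $\tau_0$. Its *decoys* are all $\tau$ that move the center of some ligand residue more than $\Delta$ from its native position. The *gap* of $V$ is the infimum of $E_V(\tau)-E_V(\tau_0)$ over the decoys. We say that $V$ *recognizes* the complex if the gap is positive.

Errors in a frame are measured by the left-invariant metric

$$d(g,g')=\max_{|l|\le1}|gl-g'l|.$$

### Screw motions

Let $u_n(\theta)$ be the rotation by $\theta$ about the unit vector $n$, and let $s(n,\theta,h)=(hn,u_n(\theta))$. Brackets denote the average over uniformly distributed $n$. A function $V$ is *balanced* if

$$\big\langle V(\tau\,s(n,\theta,h))\big\rangle=\big\langle V(\tau\,s(n,\theta,-h))\big\rangle\quad\text{for all }\tau,\theta,h. \tag{5}$$

Replacing $un$ by $n$ shows that the left side equals $\langle V(t+hn,u_n(\theta)u)\rangle$. For smooth $V$, its derivative $\partial_h\partial_\theta$ at zero is $DV/3$, where

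$$DV=\sum_{k=1}^3\frac{\partial}{\partial t_k}J_kV,\qquad J_kV=\frac{d}{d\theta}V\big(t,u_{e_k}(\theta)u\big)\Big|_{\theta=0}. \tag{6}$$

The operator $D$ has signature $(3,3)$, so it is ultrahyperbolic.

**Lemma 2.** *Every scalar score is balanced.*

*Proof.* We show that the distribution of $X_h=s(n,\theta,h)v$ is even in $h$ for each fixed vector $v$.

Take an axis through $0$ and $v$, and a reflection $\sigma$ in a plane containing this axis. The distribution of $X_h$ is invariant under rotations about the axis. It is therefore a mixture of uniform distributions on circles, each of which is invariant under $\sigma$. On the other hand, $\sigma u_n(\theta)\sigma=u_{-\sigma n}(\theta)$, so

$$\sigma X_h=s(-\sigma n,\theta,-h)v.$$

This has the distribution of $X_{-h}$.

Taking $v=l$ settles the first kind of term in Eq. (3). For the second kind take $v=\tau^{-1}l$ and use $s(n,\theta,h)^{-1}=s(-n,\theta,h)$. ∎

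## ENERGIES AND RANKINGS THAT PAIR POTENTIALS CAN REPRODUCE

Limits of pair potentials have been studied from several directions. Vendruscolo and Domany[6] and Tobi *et al.*[7] demonstrated infeasibility numerically for folding, with fixed sites and basis functions. Pozdnyakov *et al.*[8] found distinct atomic environments with identical low-order descriptors. That mechanism is absent here, since sufficiently many pair distances determine a rigid transformation.

The necessity of $DV=0$ has close precedents. Spherical expansions of site-site potentials obey selection rules,[9] and central forces produce no cholesteric twist without biaxial correlations.[10] In harmonic analysis on $G$, functions of the position of one point involve only representations of zero helicity.[11] In mechanics, a stiffness matrix realized by simple springs has a traceless translation-rotation block, and this condition characterizes such matrices.[12] That result is the analog of Theorem 1 for the Hessian at one geometry. The form of Theorem 1 follows John's characterization of line integrals,[13] and Eq. (5) is a counterpart of Ásgeirsson's mean value theorem.[14]

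To our knowledge, the sufficiency of the equation for uniform approximation, and the results on ranking, are new.

### Characterization

**Theorem 1.** *Let $\Omega$ be $\mathbb R^3$ or the exterior of a closed ball, and let $V$ be continuous on $\Omega\times SO(3)$. The following are equivalent.*

*(a) $V$ is a locally uniform limit of scalar scores.*

*(b) Equation (5) holds whenever the closed ball of radius $|h|$ about $t$ lies in $\Omega$.*

*(c) $DV=0$ in the sense of distributions.*

*(d) $V$ is a locally uniform limit of pair potentials with sites in any two prescribed open balls.*

*If these hold, $\Omega=\mathbb R^3$, and $V$ has range $\rho$, then for every $\varepsilon>0$ some pair potential of range $\rho+\varepsilon$ is within $\varepsilon$ of $V$ on all of $G$.*

*Every continuous $V$, balanced or not, is a locally uniform limit of sums of products of two pair terms.*

*Proof.* Clearly (d) implies (a), and Lemma 2 shows that (a) implies (b).

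For $j\ge0$, let $Y_j(k)$ be the column formed by an orthonormal basis of the $2j+1$ real homogeneous harmonic polynomials of degree $j$. Define orthogonal matrices $\Gamma_j(u)$ by $Y_j(uk)=\Gamma_j(u)Y_j(k)$. Define the skew-symmetric matrix

$$A_j(k)=\sum_{a=1}^3k_a\,\frac{d}{d\theta}\Gamma_j(u_{e_a}(\theta))\Big|_{\theta=0}.$$

By the Peter-Weyl theorem, the entries of all the $\Gamma_j$ are linearly independent and span a dense subspace of $C(SO(3))$.

Consider the smoothed functions

$$\tilde V(t,u)=\iint V(t-y,uw)\,\alpha(y)\beta(w)\,dy\,dw,$$

where $\alpha$ is a narrow smooth bump and $\beta$ is a finite combination of entries of the $\Gamma_j$. They are defined on slightly smaller domains of the same kind, and they can be chosen to converge locally uniformly to $V$. Each is a finite sum

$$\tilde V(t,u)=\sum_{j,c}f_{jc}(t)\cdot\Gamma_j(u)e_c \tag{7}$$

with smooth vector functions $f_{jc}$.

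Conditions (b) and (c) are preserved by translating $t$ and by multiplying $u$ on the right, so each passes to $\tilde V$. Under (b), differentiation gives $D\tilde V=0$, and (c) follows in the limit.

Assume (c). Applying $D$ to Eq. (7) and using linear independence gives $A_j(\nabla)f_{jc}=0$. For $j=1$ this says that a vector field has no curl, so it is a gradient. The following lemma covers all $j$.

**Lemma 3** (Appendix B). *If $f$ is smooth on a simply connected open subset of $\mathbb R^3$ and $A_j(\nabla)f=0$, then $f=Y_j(\nabla)F$ for a smooth scalar function $F$.*

A term of Eq. (7) therefore equals

$$Y_j(\nabla)F(t)\cdot\Gamma_j(u)e_c=Y_{jc}(u^{-1}\nabla)F(t)=Y_{jc}(\nabla_l)F(t+ul)\big|_{l=0}. \tag{8}$$

Replace the derivative in $l$ by a finite difference. This approximates the term, locally uniformly, by a combination of functions $F(\tau l)$ with $l$ near $0$. Then approximate $F$ by a polynomial on the relevant compact set and apply Lemma 1(ii). This proves (d).

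Now let $\Omega=\mathbb R^3$ and let $V$ have range $\rho$. Then $f_{jc}$ vanishes outside a ball of radius slightly larger than $\rho$. In that exterior $Y_j(\nabla)F=0$, so $F$ agrees there with a polynomial solution of the same equation (Appendix B). Subtracting the polynomial, we may take $F$ supported in the ball. The smoothing and the finite differences now converge uniformly on $G$. The bump approximation gives the required pair potential.

For the last assertion, expand Eq. (7) without assuming (c). The vectors $Y_j(l)$ span $\mathbb R^{2j+1}$, so every entry of $\Gamma_j(u)$ is a combination of functions $Y_{jc}(ul)$. The functions

$$P(t)\,Y_{jc}(ul)=P(\tau0)\,Y_{jc}(\tau l-\tau0)$$

thus have dense span. Each is a sum of products of two members of $\mathcal P$, and Lemma 1(ii) applies. ∎

Scalar scores solve $DV=0$ on all of $G$. The equation is therefore necessary for approximation on any open set of transformations, however small.

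### Bound docking

Equation (1) treats natives and decoys differently, since raising the energy of a decoy does no harm. For this one-sided approximation the obstruction disappears.

**Theorem 2.** *Let $V$ be any continuous function on $G$ of range $\rho$, let $\lambda$ be a finite Borel measure on $G$, and let $\varepsilon>0$. There is a pair potential $U$ of range $\rho+\varepsilon$, with all sites within $\varepsilon$ of the origins of the two frames, such that*

$$U\ge V-\varepsilon\ \text{ everywhere},\qquad\lambda\{U>V+\varepsilon\}<\varepsilon. \tag{9}$$

*Proof.* For compact $K\subset G$, let $\mathcal A(K)$ be the closure of $\mathcal P$ in $C(K)$.

*Claim.* Let $x(\tau)$ be a Cartesian coordinate of $\tau l_0$, and suppose that $x$ omits the value $c$ on $K$. Then multiplication by the indicator $\chi$ of $\{x>c\}$ maps $\mathcal A(K)$ into itself.

*Proof of claim.* On $K$, the point $\tau l_0$ stays a positive distance from the plane on which the coordinate equals $c$. Hence there are a ball $O$ about $l_0$ and a continuous ramp function $\omega$ with $\omega(\tau l)=\chi(\tau)$ for all $\tau\in K$ and $l\in O$. For arbitrary $P$ and $l$, Lemma 1(i) gives

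$$\chi(\tau)P(\tau l)=\sum_ic_i\,(\omega P)(\tau l_i)\quad\text{on }K.$$

The right side lies in $\mathcal A(K)$ by the Weierstrass theorem. Linearity and continuity prove the claim.

Put $K_0=\{|t|\le\rho+\varepsilon\}$. The twelve coordinates $x_i$ of $\tau0,\tau e_1,\tau e_2,\tau e_3$ embed $G$ in $\mathbb R^{12}$. For each coordinate choose finitely many cut values $c$ with $\lambda\{x_i=c\}=0$. Take them so closely spaced that $V$ varies by less than $\varepsilon/2$ on each resulting cell of $K_0$.

Let $C_w$ be the union of the corridors $\{|x_i-c|<w\}$. Choose $w$ with $\lambda(C_{2w})<\varepsilon/2$, and set $K=K_0\setminus C_w$. Starting from the constant $1$ and applying the claim repeatedly, we find that the indicator of each cell is in $\mathcal A(K)$. Thus some $U_0\in\mathcal P$ satisfies $|U_0-V|<\varepsilon$ on $K$.

Next we raise the energy in the corridors. Take a continuous $b\ge0$ that equals $1$ on $[-w,w]$ and vanishes outside $(-2w,2w)$. For large $M$, the function

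$$U_1=U_0+M\sum_{i,c}b(x_i-c)$$

satisfies $U_1>V-\varepsilon$ on $K_0$ and $U_1<V+\varepsilon$ on $K_0\setminus C_{2w}$. These are strict inequalities on compact sets. They persist when $b$ is replaced by a sufficiently close polynomial, so we may take $U_1\in\mathcal P$.

It remains to limit the range. Choose $\rho_1$ and $\eta>0$ so that the shell $H=\{\,||t|-\rho_1|\le4\eta\}$ lies within $\{\rho<|t|<\rho+\varepsilon\}$ and has $\lambda(H)<\varepsilon/2$. By Lemma 1(ii), write $U_1$ in the form (2) with all sites within $\eta$ of the origins. Multiply every $\varphi_i$ by a continuous cutoff equal to $1$ below $\rho_1$ and $0$ above $\rho_1+\eta$.

Each site distance differs from $|t|$ by at most $2\eta$. The new potential therefore equals $U_1$ for $|t|\le\rho_1-3\eta$, and equals $0=V$ for $|t|\ge\rho_1+3\eta$. Add a nonnegative continuous function of $|t|$, supported in $H$, that is large enough to make the total exceed $V$ between these two radii. The result satisfies Eq. (9), with the exceptional set contained in $C_{2w}\cup H$. ∎

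**Corollary 1.** *Let complexes be drawn from any distribution, and suppose that a residue energy $V$ recognizes them with probability $p$. For every $\varepsilon>0$, some pair potential recognizes them with probability at least $p-\varepsilon$. In particular, a finite training set that is recognized by some residue energy is recognized by a pair potential.*

*Proof.* Choose $\gamma>0$ and $m$ so that, with probability at least $p-\varepsilon/2$, the gap is at least $\gamma$ and Eq. (4) has at most $m$ terms. For each pair of types, let $\lambda$ be the expected counting measure of the native geometries $g_i^{-1}\tau_0g'_j$ on this event. Apply Theorem 2 with a small tolerance $\varepsilon'$.

If $\varepsilon'$ is small enough, the part of the event on which some native geometry is exceptional has probability at most $\varepsilon/2$. On the rest, the native energy rises by at most $m\varepsilon'$ and every decoy energy falls by at most $m\varepsilon'$. The gap stays positive if $\varepsilon'<\gamma/2m$.

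For a training set of $n$ complexes, use the uniform distribution and $\varepsilon<1/n$. ∎

High barriers are unavoidable in Theorem 2. Suppose $DV\ne0$, and let $\lambda$ be Haar measure on $\{|t|\le\rho+1\}$. Some test function $\psi$ supported there has $\int V\,D\psi\,d\lambda\ne0$, whereas $\int U\,D\psi\,d\lambda=0$. So $\int|U-V|\,d\lambda$ is bounded below, and Eq. (9) forces $\sup U$ to grow at least as a constant times $1/\varepsilon$.

### Recognition of all complexes

In this subsection and in Corollary 2, each protein has one residue type. A residue energy is then a single function on $G$.

**Theorem 3.** *Let $V$ be a residue energy that is negative somewhere.*

*(i) Suppose $DV=0$. For every $\gamma>0$, one pair potential recognizes all complexes on which $V$ has gap at least $\gamma$ per ligand residue.*

*(ii) Suppose $DV\ne0$. There is a $\gamma>0$, depending only on $V$ and $\Delta$, with the following property. For every scalar score $U$ of finite range, there is a complex on which $V$ has gap at least $\gamma$ per ligand residue and $E_U$ attains its global minimum at a decoy.*

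*Proof.* (i) Let $V$ have range $\rho$. Theorem 1 gives a pair potential of range $\rho+1$ within $\varepsilon$ of $V$. At most $(2\rho+3)^3$ receptor centers are within this range of a ligand residue. The gap therefore changes by at most $2\varepsilon(2\rho+3)^3$ per ligand residue.

(ii) We construct a receptor with two binding sites and prescribed contacts at each. Let $(a_i,b_i)$, $i=1,\dots,m$, be pairs in $G$ such that $a_i$ and $b_i$ have the same rotation part. For a function $W$ and a translation $x$, put

$$f_a^W(x)=\frac1m\sum_iW(xa_i),\qquad f_b^W(x)=\frac1m\sum_iW(xb_i).$$

Define also

$$\Phi(f,g)=\min\Big\{3\inf_xg(x),\ \inf_{|x|\ge\Delta/2}f(x)-2\Big\}-3f(0).$$

This functional is continuous under uniform convergence.

**Lemma 4.** *Fix these pairs and $\rho>0$. For each large $N$ there are a complex, with $3m$ ligand residues and the identity as native transformation, and a translation $T$, with the following properties. Here $W$ is any fixed continuous function of range $\rho$, and $o(1)$ refers to $N\to\infty$.*

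1. *The native energy is $3mf_a^W(0)$. For $|x|\le\rho$, the transformation $xT$ is a decoy with energy $3mf_b^W(x)$.*
2. *Every non-decoy has energy at least $3m\min_{|x|\le2\Delta}f_a^W(x)-o(1)$.*
3. *If $W\ge-1$, its gap is at least $m\Phi(f_a^W,f_b^W)-3-o(1)$.*

*Proof of lemma.* Let $\Lambda$ be 100 times the largest of $1$, $\rho$, $\Delta$ and the lengths of the translation parts of the $a_i$ and $b_i$. Put $p_i=2^i\Lambda e_1$. The differences $p_i-p_j$ with $i\ne j$ are distinct nonzero multiples of $\Lambda e_1$.

Let $c_1,c_2,c_3$ be the vertices of a triangle with sides $3,4,5$. Define the translations $q_{ki}=Nc_k+p_i$ and $T=100Ne_1$. The ligand has frames $q_{ki}a_i$. The receptor has frames $q_{ki}$, forming the first site, and $Tq_{ki}a_ib_i^{-1}$, forming the second. All receptor frames are translations. The index $k$ divides the ligand and each site into three distant clusters.

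Under a translation $x$, corresponding residues of the ligand and the first site have relative geometry $xa_i$. Under $xT$, those of the ligand and the second site have relative geometry $xb_i$. For $|x|\le\max(\rho,2\Delta)$, no other pair is within range. This proves statement 1.

A non-decoy moves three noncollinear points, at separations of order $N$, by bounded amounts. Its rotation is therefore $I+O(1/N)$. On each cluster it acts, up to $o(1)$, as a translation of length at most $2\Delta$. Uniform continuity of $W$ gives statement 2.

For statement 3, note that a ligand residue is never within range of two receptor residues. If some ligand cluster has no partner within range, the energy is at least $-2m$. This suffices, because $f_a^W$ vanishes at infinity.

Otherwise, all three ligand clusters lie within $O(1)$ of receptor clusters. The sides of the triangle are distinct and the two sites are far apart, so for large $N$ the clusters meet their own counterparts in one site. Again the rotation is $I+O(1/N)$. Up to $o(1)$, cluster $k$ is displaced from its intended position by a translation $x_k$.

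Ligand residue $i$ can reach receptor residue $j\ne i$ only if $|x_k+p_i-p_j|<\Lambda/4$. At most one such pair occurs per cluster, so these pairs contribute at least $-3$ in total. The corresponding pairs contribute $m\sum_kf_b^W(x_k)+o(1)$ at the second site, or $m\sum_kf_a^W(x_k)+o(1)$ at the first. A decoy at the first site has some $|x_k|\ge\Delta/2$, and the other two values of $f_a^W$ are at least $-1$. Subtracting the native energy proves the lemma.

We now choose the contacts. Scale $V$ so that $\min V=-1$. By Theorem 1, $V$ is not balanced. Hence there are $\tau_*,\theta,h$ for which the functions

$$v_\pm(x)=\big\langle V(x\tau_*s(n,\theta,\pm h))\big\rangle$$

satisfy $v_+(0)<v_-(0)$.

Further contacts will hold the ligand in place. Let $Z=\{V=-1\}$, which is compact, and let $\zeta$ be a probability measure with support $Z$. Put $v_0(x)=\int V(xz)\,d\zeta(z)$, so that $v_0(0)=-1$. For $x\ne0$, a point $z\in Z$ that maximizes $x\cdot t$ has $xz\notin Z$, and so $v_0(x)>-1$. Since $v_0$ is continuous and has compact support, it is bounded away from $-1$ outside any neighborhood of $0$.

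Set $f_\pm=(1-\kappa)v_0+\kappa v_\pm$. We check that $\Phi(f_+,f_-)>0$ for small $\kappa>0$.

- On a small fixed neighborhood of $0$ we have $v_-\ge v_+(0)+c$ for some $c>0$. There $f_-\ge f_+(0)+\kappa c$.
- Outside that neighborhood, $f_-$ stays bounded away from $-1$ as $\kappa\to0$, while $f_+(0)\to-1$.
- Likewise, $\inf_{|x|\ge\Delta/2}f_+-2-3f_+(0)$ has a positive limit as $\kappa\to0$.

Fix such a $\kappa$ and write $\Phi(f_+,f_-)=6\gamma$.

Let $\nu$ be the following distribution of pairs $(a,b)$. With probability $1-\kappa$ take $(z,z)$, with $z$ drawn from $\zeta$. With probability $\kappa$ take

$$\big(\tau_*s(n,\theta,h),\ \tau_*s(n,\theta,-h)\big) \tag{10}$$

with $n$ uniform. The averages of $V(xa)$ and $V(xb)$ are $f_+(x)$ and $f_-(x)$.

Now let $U$ be given. By Lemma 2, the averages of $U(xa)$ and $U(xb)$ are *the same function of $x$*. Let $x_*$ minimize it.

Suppose first that $U$ is negative somewhere. Choose $b_0$ with $U(x_*b_0)<0$. Let $a_0$ be a translate of $b_0$ so distant that $U(xa_0)=0$ for $|x|\le2\Delta$. Mix a sufficiently small mass at $(a_0,b_0)$ into $\nu$, and approximate the mixture weakly by a long list of pairs from its compact support. By equicontinuity, the averages converge uniformly in $x$. We obtain a list with

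$$m>3/\gamma,\qquad\Phi(f_a^V,f_b^V)>4\gamma,\qquad f_b^U(x_*)<\min_{|x|\le2\Delta}f_a^U(x). \tag{11}$$

Apply Lemma 4 with $\rho$ larger than $|x_*|$ and the ranges of $U$ and $V$. For large $N$, the gap of $V$ is at least $3\gamma m$. Under $U$, the decoy $x_*T$ has lower energy than every non-decoy.

If $U\ge0$, omit the extra mass and use only the first two conditions of Eq. (11). A fully separated ligand is then a decoy that minimizes $E_U$. ∎

### Unbound docking

Call the recognition of a complex *$\delta$-robust* if it persists whenever each residue frame is moved by at most $\delta$ in the metric $d$. The native transformation and the set of decoys are kept fixed.

**Corollary 2.** *Let $V$ be as in Theorem 3(ii). For every sufficiently small $\delta>0$ and every $\rho>0$, there is one complex that $V$ recognizes $\delta$-robustly and that no scalar score of range $\rho$ recognizes $\delta$-robustly.*

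*Proof.* We may assume that $\rho$ exceeds the range of $V$. Partition the sphere into many cells of equal area and small diameter. Approximate $\nu$ by a list containing one pair (10) for each cell, together with pairs $(z,z)$. Lemma 4 gives a complex on which $V$ has gap at least $\gamma$ per ligand residue.

For $\delta$ small in terms of $V$ and $\gamma$, moving the frames changes each term of Eq. (4) by less than $\gamma/4$. At most one term per ligand residue is affected. Thus $V$ recognizes the complex $\delta$-robustly.

For each pair (10), redraw $n$ uniformly in its cell. Move the corresponding receptor residues so that the contacts at the identity and at $T$ take the new values. These moves are smaller than $\delta$ if the cells are small enough. For any scalar score $U$ of range $\rho$, Eq. (5) shows that $E_U(T)-E_U(\mathrm{id})$ has mean zero. Some allowed perturbation therefore violates Eq. (1). ∎

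Thus the feasibility statement of Corollary 1 fails under arbitrarily small errors. For individual contacts we can locate the transition. Let $S\subset G$ be a finite nonempty set of native contact geometries. Say that $U$ *separates* $S$ if

$$U(g)<U(g')\quad\text{whenever }d(g,S)\le\delta\text{ and }d(g',S)\ge\Delta.$$

For $\delta<\Delta$, the residue energy $\min\{d(g,S)-\Delta,0\}$ always does so.

**Theorem 4.** *Let $0<\delta<\Delta\le1$. Every set of at most $(\Delta/\delta)^2/200$ geometries is separated by a pair potential. Some set of at most $144(\Delta/\delta)^2$ geometries is separated by no scalar score.*

*Proof.* For the first assertion, $|S|\ge1$ implies $\delta\le\Delta/4$. Let $\omega$ equal $-1$ on $[0,\delta]$, vanish on $[2\delta,\infty)$, and be linear in between. Put

$$U(g)=\frac3{4\pi}\int_{|l|\le1}\omega\Big(\min_{\sigma\in S}|gl-\sigma l|\Big)\,dl.$$

Then $U(g)=-1$ when $d(g,S)\le\delta$.

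Suppose that $d(g,\sigma)\ge\Delta$. The linear part of $l\mapsto gl-\sigma l$ is a difference of two rotations, so its singular values have the form $(\xi,\xi,0)$. If $|gl-\sigma l|<2\delta$ somewhere in the unit ball, then $\Delta\le2\delta+2\xi$, and hence $\xi\ge\Delta/4$. All such points $l$ lie in a cylinder of radius $2\delta/\xi\le8\delta/\Delta$. This cylinder occupies at most a fraction $96(\delta/\Delta)^2$ of the ball. Consequently,

$$U(g)\ge-96\,|S|\,(\delta/\Delta)^2>-\tfrac12\qquad\text{when }d(g,S)\ge\Delta.$$

The integrand is Lipschitz in $l$, uniformly in $g$. A Riemann sum followed by the bump approximation gives a pair potential within $1/8$ of $U$ on all of $G$. This potential separates $S$.

For the second assertion, take $h=\sin\theta=\Delta$ with $0<\theta\le\pi/2$, and let $\Sigma_\pm=\{s(n,\theta,\pm h):|n|=1\}$. The metric $d$ is at least the distance between translation parts, and at least the operator norm of the difference of rotation parts. Taking the antisymmetric part of the latter difference gives

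$$d\big(s(n,\theta,h),s(n',\theta,-h)\big)\ge\Delta\max\{|n+n'|,|n-n'|\}\ge\Delta.$$

Within $\Sigma_+$, the distance is at most $(h+\theta)|n-n'|\le3\Delta|n-n'|$.

Take a maximal set of unit vectors at mutual distances at least $\delta/(3\Delta)$. By comparison of areas, it has at most $144(\Delta/\delta)^2$ elements. Let $S\subset\Sigma_+$ be the corresponding screws. All of $\Sigma_+$ is within $\delta$ of $S$, and all of $\Sigma_-$ is at least $\Delta$ away. A separating score would have a smaller mean on $\Sigma_+$ than on $\Sigma_-$, contrary to Lemma 2. ∎

## RESULTS

Theorem 1 reduces the test of a proposed interaction to a differentiation. We use the product rule

$$D(FH)=F\,DH+H\,DF+\nabla F\cdot JH+\nabla H\cdot JF.$$

Below, $t\ne0$ and $\hat t=t/|t|$. The receptor group has axis $a=e_3$ and the ligand group has axis $b=ue_3$.

### Test on hydrogen bonds

A directional bond is often modeled as

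$$V=\varphi(|t|)\,\psi_R(a\cdot\hat t)\,\psi_L(b\cdot\hat t)$$

with smooth factors. The last factor depends only on $\tau^{-1}0$, so $D$ annihilates it. The other factors do not depend on $u$. Hence

$$DV=\frac{\varphi\,\psi_R'\,\psi_L'}{|t|}\;a\cdot(b\times\hat t).$$

A bond that is directional at one end is a limit of pair potentials. A nonzero bond of this form that is directional at both ends is not.

### Test on anisotropic dispersion

For two groups that are polarizable along their axes, the London energy is proportional to

$$V=-\frac{[a\cdot b-3(a\cdot\hat t)(b\cdot\hat t)]^2}{|t|^6}=-(b\cdot\nabla\psi)^2,\qquad\psi=\frac{t_3}{|t|^3}.$$

The dipole-dipole energy $b\cdot\nabla\psi$ is annihilated by $D$, since a gradient has no curl. For its square,

$$DV=-2\,\nabla(b\cdot\nabla\psi)\cdot(b\times\nabla\psi),$$

which equals $6b_2b_3$ at $t=e_1$. As $DV$ is analytic, it vanishes identically on no open set. Anisotropic dispersion therefore cannot be fitted to arbitrary uniform accuracy on any open set of geometries, whatever the number of isotropic sites, scalar grids, or three-body terms.

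## DISCUSSIONS

Infeasibility of the design inequalities can have different causes. With exact coordinates and a true energy of the form (4), it reflects only a shortage of sites and radial resolution. With coordinate errors it can be intrinsic to the whole class of scalar scores of a given range. Corollary 2 thus confirms, for this class, the possibility raised by Ravikant and Elber, in a case where an orientation-dependent energy does solve the problem.

The results also indicate which extensions are useful. Additional scalar grids and three-body terms may shorten an expansion, but they leave its limit unchanged. Products of two pair terms remove the restriction entirely. For a given pair of proteins they are compatible with exhaustive search, because two FFT maps can be multiplied point by point.

The theorems concern existence and give no useful bound on the number of sites. They assume rigid bodies, and the ranking results assume additivity over residue pairs. The complexes of Theorem 3 and Corollary 2 are sparse arrays of residues and do not resemble folded chains. How much of the error on experimental complexes comes from the failure of Eq. (5) remains an empirical question.

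## APPENDIX A: POLYNOMIAL SCORES

*Proof of Lemma 1.* (i) No nonzero polynomial vanishes on $O$. Evaluations at points of $O$ therefore span the dual of the space of polynomials of degree at most $\deg P$. Express evaluation at $l$ in this way, and apply the identity to the polynomial $l'\mapsto P(\tau l')$.

(ii) By (i), it suffices to show that the functions $|x-r|^{2m}$, with $m\ge0$ and $r$ in a given ball, span all polynomials in $x$. Let a linear functional $\ell$ on polynomials annihilate them. Since $\ell(|x-r|^{2m})$ is a polynomial in $r$, it vanishes for all $r$.

Write $\ell(P)=\sum_j(q_j(\nabla)P)(0)$, with $q_j$ homogeneous of degree $j$. Then $\sum_jq_j(\nabla)|x|^{2m}$ vanishes identically. Its terms have different degrees, so $q_j(\nabla)|x|^{2m}=0$ for all $j$ and $m$. Summing the exponential series gives $q_j(\nabla)e^{-|x|^2}=0$, and the Fourier transform gives $q_j=0$. Thus $\ell=0$. ∎

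## APPENDIX B: SOLUTION OF THE DIFFERENTIAL SYSTEM

We use two published theorems.

**Theorem** (Buchsbaum and Eisenbud,[15] in the case needed). *Let $0\to F_3\to F_2\to F_1\to F_0$ be a complex of finite free modules over $\mathbb C[k_1,k_2,k_3]$. Let $r_i$ be the rank of the map leaving $F_i$, and put $r_4=0$. Suppose, for $i=1,2,3$, that $r_i+r_{i+1}=\operatorname{rank}F_i$ and that the common zero set of the $r_i\times r_i$ minors of this map has codimension at least $i$. Then the complex is exact at $F_1$, $F_2$ and $F_3$.*

**Theorem** (Ehrenpreis and Malgrange[16]). *Let $Y$ be a column of polynomials and $f$ a smooth vector function on a convex open set. The system $Y(\nabla)F=f$ has a smooth solution there if and only if $q(\nabla)\cdot f=0$ for every polynomial vector $q$ with $q\cdot Y=0$.*

*Proof of Lemma 3.* The case $j=0$ is trivial. Let $j\ge1$, drop the subscript, and put $\mathcal R=\mathbb C[k_1,k_2,k_3]$. Rotations about $k$ fix $k$, so $A(k)Y(k)=0$. Skew symmetry gives $Y^TA=0$. We obtain a complex

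$$0\longrightarrow\mathcal R\xrightarrow{\ Y\ }\mathcal R^{2j+1}\xrightarrow{\ A\ }\mathcal R^{2j+1}\xrightarrow{\ Y^T\ }\mathcal R.$$

Let $k\in\mathbb C^3$ be nonzero. The vectors $z$ with $z\cdot z=0$ span $\mathbb C^3$, so one of them has $z\cdot k\ne0$. The polynomial $(z\cdot x)^j$ is harmonic and does not vanish at $k$. Hence $Y(k)\ne0$.

The matrix $A(k)$ represents a nonzero element of $\mathfrak{so}_3(\mathbb C)\cong\mathfrak{sl}_2(\mathbb C)$ in the irreducible representation of dimension $2j+1$. Such an element is conjugate either to a nonzero multiple of the diagonal generator or to the raising operator. Both have a one-dimensional kernel, so $A(k)$ has rank $2j$.

The three maps therefore have ranks $1$, $2j$ and $1$, and the corresponding minors vanish together only at $k=0$. By the first theorem, the complex is exact.

In particular, every $q$ with $q\cdot Y=0$ has the form $q=Ap$. Then

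$$q(\nabla)\cdot f=-p(\nabla)\cdot A(\nabla)f=0.$$

By the second theorem, $Y(\nabla)F=f$ has a smooth solution on each ball in the domain. Taking the real part gives a real solution.

Since $Y$ vanishes only at $0$, the Nullstellensatz places all monomials of sufficiently high degree in the ideal generated by its entries. Every solution of $Y(\nabla)F=0$ on a connected open set is therefore a polynomial, and this polynomial solves the equation on all of $\mathbb R^3$. Local solutions of $Y(\nabla)F=f$ on overlapping balls differ by such polynomials, so each continues uniquely along any path in the domain. The domain is simply connected, and the continuation defines a global solution. ∎

---

[1] E. Katchalski-Katzir, I. Shariv, M. Eisenstein, A. A. Friesem, C. Aflalo, and I. A. Vakser, Proc. Natl. Acad. Sci. U.S.A. **89**, 2195 (1992).

[2] R. Chen, L. Li, and Z. Weng, Proteins **52**, 80 (2003).

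[3] D. Kozakov, R. Brenke, S. R. Comeau, and S. Vajda, Proteins **65**, 392 (2006).

[4] D. V. S. Ravikant and R. Elber, J. Chem. Phys. **135**, 065102 (2011).

[5] B. Jing, T. Jaakkola, and B. Berger, arXiv:2312.04323 (2023).

[6] M. Vendruscolo and E. Domany, J. Chem. Phys. **109**, 11101 (1998).

[7] D. Tobi, G. Shafran, N. Linial, and R. Elber, Proteins **40**, 71 (2000); D. Tobi and R. Elber, Proteins **41**, 40 (2000).

[8] S. N. Pozdnyakov, M. J. Willatt, A. P. Bartók, C. Ortner, G. Csányi, and M. Ceriotti, Phys. Rev. Lett. **125**, 166001 (2020).

[9] J. Downs, K. E. Gubbins, S. Murad, and C. G. Gray, Mol. Phys. **37**, 129 (1979).

[10] A. B. Harris, R. D. Kamien, and T. C. Lubensky, Rev. Mod. Phys. **71**, 1745 (1999).

[11] G. S. Chirikjian and A. B. Kyatkin, *Engineering Applications of Noncommutative Harmonic Analysis* (CRC, Boca Raton, 2001).

[12] J. Lončarić, Ph.D. thesis, Harvard University, 1985; S. Huang and J. M. Schimmels, IEEE Trans. Rob. Autom. **14**, 466 (1998).

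[13] F. John, Duke Math. J. **4**, 300 (1938).

[14] L. Ásgeirsson, Math. Ann. **113**, 321 (1937).

[15] D. A. Buchsbaum and D. Eisenbud, J. Algebra **25**, 259 (1973).

[16] L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. (North-Holland, Amsterdam, 1990), Sec. 7.6.
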